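# Lower bounds on the error of block capacity bounds for the binary deletion channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write $C(d)$ for the capacity of the binary deletion channel, and $C_n(d)$ for the capacity per bit of its restriction to $n$-bit blocks. Dalai proved that $C(d)/(1-d)$ tends to its infimum $\gamma$ as $d\to1$, so that $B_n=\inf_d C_n(d)/(1-d)$ is an upper bound on $\gamma$. We prove that $B_n-\gamma=\Theta(\sqrt{\ln n/n})$, and that this order is reached only when $1-d=\Theta(\sqrt{\ln n/n})$. The proof rests on a lower bound for $n(C_n(d)-C(d))$. For $n^{-1}\le 1-d\le n^{-1/3}$, this quantity equals $\frac12\ln(n(1-d))+O(\ln\ln n)$, so the known uniform error term $\ln(n+1)/n$ has optimal order. For every fixed $d\in(0,1)$, the same quantity is at least $\frac12\ln\ln n-O(1)$.

## I. Introduction

The binary deletion channel $W^d$ removes each input bit independently with probability $d$ and delivers the others in order. By Dobrushin's theorem [2], its capacity $C(d)$ is the limit of the block capacities
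$$C_n(d)=\frac1n\max I(X_1^n;W^d(X_1^n)).$$
These can be computed for small $n$, and they satisfy (see [1, Lemma 1])
$$0\le C_n(d)-C(d)\le \frac{\ln(n+1)}{n}.\tag{1}$$
Information is measured in nats unless bits are specified.

For high deletion probabilities, Dalai [1] showed that
$$\gamma:=\lim_{d\to1}\frac{C(d)}{1-d}=\inf_{d<1}\frac{C(d)}{1-d}.\tag{2}$$
Every $B_n=\inf_{d<1}C_n(d)/(1-d)$ is therefore an upper bound on $\gamma$. From the value of $C_{17}(0.65)$ computed by Fertonani and Duman [3] he obtained $\gamma\le0.4143$ bits, and he proposed computing with longer blocks near $d=0.65$. Block lengths up to 28 and 31 have since given $0.3745$ bits [6] and $0.3578$ bits [7]. Soysal [8] reached $1/4$ bit by a different method, and Papailiopoulos [9] determined $C(d)$ to within $0.01$ bit. The lower bound $\gamma\ge0.1185$ bits of [4] was raised to $0.1221$ in [6]. It is also known that $C(d)/(1-d)$ is nonincreasing [5], and that $\gamma$ is a limit of normalized Poisson-repeat capacities [10].

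To our knowledge, it was not known how fast $B_n$ approaches $\gamma$, or whether the logarithm in (1) is needed. We show that, for all sufficiently large $n$,
$$0.2\sqrt{\frac{\ln n}{n}}\le B_n-\gamma\le1.5\sqrt{\frac{\ln n}{n}}.\tag{3}$$
The main step is to prove that, uniformly for $n^{-1}\le1-d\le n^{-1/3}$,
$$C_n(d)=C(d)+\frac{\ln(n(1-d))}{2n}+O\Big(\frac{\ln\ln n}{n}\Big).\tag{4}$$
Thus, as a bound uniform in $d$, (1) can be improved only by a constant factor. For each fixed $d\in(0,1)$ we prove the weaker bound $C_n(d)-C(d)\ge(\frac12\ln\ln n-O(1))/n$. It shows that there is no such $d$ at which the convergence has rate $O(1/n)$.

The idea is as follows. A transmitter that may vary its block length over a range of $\sigma$ bits gains about $\ln((1-d)\sigma)$ nats above capacity. A transmitter with fixed block length can imitate it by deleting the surplus bits itself, provided the receiver cannot tell these deletions from those of the channel. A single burst hides order $\ln n$ bits for any fixed $d$. Scattered deletions hide many more, and they cost very little when $d$ is close to 1.

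## II. Definitions and optimal stationary inputs

Throughout, $0<d<1$ and
$$p=1-d,\qquad c(p)=\frac{C(1-p)}{p},\qquad \Delta_n(d)=n\,(C_n(d)-C(d)).$$
By (2), $c(p)\ge\gamma>0$. The letter $A$ denotes absolute constants, and $A_d$ constants depending only on $d$. Their values may change from line to line.

For an input process $X$, let $D$ be the sequence of survival indicators. Let $Y_{(a,b]}$ be the output produced by $X_{a+1}^b$, and put $L_u=|Y_{(0,u]}|$. We write
$$I_m(p)=I(X_1^m;W^{1-p}(X_1^m)).$$
The outputs of disjoint blocks are independent given the input. Hence information is *subadditive*: a block carries at most the sum of the informations of its parts. As in [1], $W_{m,j}$ keeps a uniformly random set of $j$ of its $m$ input bits, and $C_{m,j}$ is its capacity per input bit.

We use three standard facts.

* An integer random variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. A nonnegative one of mean $a$ has entropy at most $\ln(e(1+a))$.

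* Let $f$ be a function of $m$ independent Bernoulli$(p)$ variables that changes by at most 1 when one variable is flipped. Its martingale differences are bounded by 1 and have conditional variance at most $p$. Freedman's inequality [12] therefore gives
$$P(|f-Ef|\ge t)\le2\exp\Big(-\frac{t^2}{2mp+2t}\Big).\tag{5}$$

* If $S$ takes $\sigma$ values and the laws of $(S,Y)$ and $(S,Y^*)$ are at total variation distance $\tau$, then
$$|I(S;Y)-I(S;Y^*)|\le\tau\ln\sigma+\ln2.\tag{6}$$
This follows by coupling the two pairs and conditioning on whether they agree.

Our first lemma is (1), with the entropy of the output length in place of $\ln(n+1)$.

**Lemma 1** (see also [1], [3]). *For every $n\ge1$,*
$$0\le\Delta_n(d)\le\tfrac12\ln(1+np)+A.$$

*Proof.* The left inequality is in (1). For the right one, send $h$ independent optimal blocks. A receiver that is told their $h$ output lengths obtains $hnC_n(d)$ nats. Each length has entropy at most $\frac12\ln(1+np)+A$. Hence $nC_{hn}(d)\ge nC_n(d)-\frac12\ln(1+np)-A$, and we let $h\to\infty$. ∎

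Call a stationary process *optimal for $d$* if $I_m(p)\ge mC(d)$ for every $m$.

**Lemma 2** (see also [2], [11]). *For every $d$ there is an optimal stationary process.*

*Proof.* Take an input attaining $C_M(d)$. Each of the $m$ possible offsets splits it into windows of length $m$ and at most $2m$ other bits. By subadditivity, the informations of all $M-m+1$ windows add up to at least $mMC(d)-2m^2$. By concavity, a uniformly placed window carries at least $mC(d)-o(1)$ nats as $M\to\infty$. Along a subsequence, the laws of these windows converge for all $m$. The limits are the marginals of a stationary process. ∎

Let $\rho(y,y')$ be the least number of insertions and deletions that turn $y$ into $y'$. For random words, let $\bar\rho(Y,Y')$ be the minimum of $E\rho(Y,Y')$ over couplings. The next lemma adapts to $\rho$ the familiar continuity of entropy in transport distances (compare [14]).

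**Lemma 3.** *Put $\omega(\eta)=\eta\ln(9e/\eta)$. If $E|Y|\le k$ and $\bar\rho(Y,Y')\le\eta k$ with $0<\eta\le1$, then*
$$|H(Y)-H(Y')|\le k\,\omega(\eta)+\ln(e(1+k)).$$

*Proof.* A word at distance $j$ from a word of length $a$ is described by at most $a$ copy operations and $j$ other operations, each of three possible kinds. So there are at most $\binom{a+j}{j}3^j\le e^{g(a,j)}$ such words, where $g(a,j)=j\ln(3e(a+j)/j)$. The function $g$ is concave and increasing in both arguments, and both words have mean length at most $2k$. Under an optimal coupling, $H(Y'|Y)$ and $H(Y|Y')$ are therefore both at most
$$H(\rho(Y,Y'))+g(2k,\eta k)\le\ln(e(1+k))+k\,\omega(\eta).\qquad∎$$

## III. Alignment and blocks of random length

We first show that an optimal input and its output determine their alignment at any given position up to bounded entropy. This fails for periodic inputs, so we begin by showing that nearly periodic stretches are rare.

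For words $x$ and $z$, put $\delta(x,z)=\bar\rho(W^d(x),W^d(z))$. This distance satisfies the triangle inequality and is subadditive under concatenation.

Given integers $G\ge3$ and $r\ge2$, let $R=\lceil Gr/p\rceil$. For an integer $v\in[r,2r)$, put $m=\lceil v/p\rceil$ and $h=\lfloor R/m\rfloor$. Then $m\le2r/p$ and $1\le h\le G$. Starting from its right end, cut a word of length $R$ into words $z_1,\dots,z_h$ of length $m$ and a shorter remainder. Call the word *repetitive* if, for some such $v$,
$$\delta(z_i,z_{i+1})\le10\,G\,r^{2/3}\qquad\text{for all }1\le i<h.\tag{7}$$

**Lemma 4.** *There are absolute constants $G$ and $r_0$ such that, if $X$ is optimal for $d$ and $r\ge r_0$, then $X_1^R$ is repetitive with probability at most $A(\ln r)/r$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$ with $\varepsilon+2\omega(2\varepsilon)\le\gamma/4$, and let $t=\lceil20/\varepsilon\rceil$.

We claim that the words of a given length $m\le2r/p$ have a net of $\delta$-radius $\varepsilon r$ and size at most $e^{\nu r}$, where $\nu=5t\ln(t+1)$. If $p>1/t$, take all the words. Otherwise cut a word into cells of length $b=\lfloor1/(tp)\rfloor$, the last one possibly shorter. There are at most $5tr$ cells. In each cell move the ones to the front, and round their number down to a multiple of $\lceil b/t\rceil$ by changing ones to zeros. This leaves at most $t+1$ possibilities per cell.

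Couple the deletions in a cell through the sorting permutation. If $N$ bits survive, sorting changes the output by at most $2N(N-1)$, whose mean is at most $2(bp)^2\le2/t^2$. Rounding costs at most $2pb/t\le2/t^2$ on average. The total over all cells is at most $20r/t\le\varepsilon r$, which proves the claim.

Choose an integer $G\ge(\nu+3)/\varepsilon$, and put $k=pR\ge Gr$. Let $x$ be repetitive, let $z$ be the net point nearest to $z_1$, and let $z^h$ be $z$ repeated $h$ times. For large $r$,
$$\delta(x,z^h)\le2r+10G^3r^{2/3}+G\varepsilon r\le2\varepsilon k,$$
where the first term accounts for the remainder. There are at most $re^{\nu r}\le e^{\varepsilon k}$ possible words $z^h$.

Now let $\tilde X$ be any input supported on repetitive words, with output $\tilde Y$. Let $Z$ be the word $z^h$ assigned to $\tilde X$. The law of $\tilde Y$ given $\tilde X$ is within $2\varepsilon k$ of the output law of the assigned word, and hence so is the law of $\tilde Y$ given $Z$. By Lemma 3, for large $r$,
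$$I(\tilde X;\tilde Y)\le H(Z)+H(\tilde Y|Z)-H(\tilde Y|\tilde X)\le\varepsilon k+2k\,\omega(2\varepsilon)+2\ln(e(1+k))\le\frac{\gamma k}{2}.$$

Finally, let $\pi$ be the probability that $X_1^R$ is repetitive. Conditioning on this event and using $RC(d)\ge\gamma k$, we get
$$RC(d)\le I_R(p)\le\ln2+(1-\pi)RC_R(d)+\pi RC(d)/2.$$
Thus $\pi\gamma k/2\le\ln2+\Delta_R(d)$, and Lemma 1 concludes the proof. ∎

We can now bound the uncertainty of the alignment, by the usual device of comparing two samples from the posterior.

**Lemma 5.** *If $X$ is optimal for $d$ and $0\le u\le M$, then*
$$H(L_u\,|\,X_1^M,Y_{(0,M]})\le A.$$

*Proof.* Write $X=X_1^M$ and $Y=Y_{(0,M]}$. Let $D'$ be a conditionally independent copy of $D$ given $(X,Y)$, with counts $L'_u$. Both patterns turn $X$ into $Y$. Given $X$ alone, each of them is i.i.d. Bernoulli$(p)$. We show that, for $r\ge r_0$,
$$P(r\le L'_u-L_u<2r)\le A(\ln r)/r.\tag{8}$$

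If $u<R$, then $E(L'_u-L_u)^2\le4up\le Ar$, and Chebyshev's inequality gives (8).

Suppose $u\ge R$. For each $v\in[r,2r)$, cut $X_{u-R+1}^u$ as above. Then $z_i$ occupies $(u_i,u_{i-1}]$, where $u_i=u-im$. Let $y_i$ and $y_i'$ be its outputs under $D$ and $D'$. By Kantorovich duality there are functions $\varphi_i$, 1-Lipschitz for $\rho$ and depending only on $X$ and $v$, such that
$$E[\varphi_i(y_i)\,|\,X]-E[\varphi_i(y'_{i+1})\,|\,X]=\delta(z_i,z_{i+1}).$$
Apply (5) given $X$. Outside an event of probability at most $8Gr\exp(-r^{1/3}/6)$, the quantities $|y_i|$, $|y_i'|$, $\varphi_i(y_i)$ and $\varphi_i(y'_{i+1})$ are within $r^{2/3}$ of their conditional means, for all $v$ and $i$.

Assume this holds and that $L_u'-L_u=v\in[r,2r)$. For this $v$, all the lengths $|y_i|$ and $|y'_i|$ are within $2r^{2/3}$ of $v$. Counting back from $u$ gives
$$|L_{u_i}-L'_{u_{i+1}}|\le4Gr^{2/3},\qquad 0\le i<h.$$
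So $y_i$ and $y'_{i+1}$ are segments of the same word $Y$, and their corresponding endpoints differ by at most $4Gr^{2/3}$. Hence $|\varphi_i(y_i)-\varphi_i(y'_{i+1})|\le8Gr^{2/3}$, which implies (7). The window is therefore repetitive, and Lemma 4 gives (8) by stationarity.

The variable $L_u'-L_u$ is symmetric. Summing (8) over powers of two yields $E\ln(1+|L'_u-L_u|)\le A$. Comparison with the law proportional to $(1+|j|)^{-2}$ then gives $H(L'_u-L_u)\le A$. Finally,
$$H(L_u|X,Y)=H(L_u|X,Y,L'_u)\le H(L'_u-L_u).\qquad∎$$

The next lemma measures the gain from a random block length.

**Lemma 6.** *Let $X$ be optimal for $d$. Let $S$ be uniform on $\{1,\dots,\sigma\}$ and independent of $(X,D)$, and let $Y=Y_{(0,n+S]}$. Then*
$$I(S;Y)+E\,I_{n+S}(p)\ge(n+ES)\,C(d)+\ln(p\sigma)-A.$$

*Proof.* The left side equals $H(Y)-H(Y|X,S)$. Let $\mathbf S=(S_1,\dots,S_h)$ consist of independent copies of $S$, and put
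$$u_i=\sum_{j\le i}(n+S_j),\qquad Z=Y_{(0,u_h]},\qquad\mathbf L=(L_{u_1},\dots,L_{u_h}).$$
The pair $(Z,\mathbf L)$ is equivalent to the list of outputs $Y_{(u_{i-1},u_i]}$, each of which has the law of $Y$. Also, $Z$ is a function of $(X,D,u_h)$. Hence
$$hH(Y)\ge H(Z,\mathbf L|u_h)\ge H(Z|u_h)+H(\mathbf L|X,D)-\ln(h\sigma).$$

Given $D$ and $L_{u_i}$, the position $u_i$ is determined by the number of consecutive deletions ending at $u_i$. This number has mean at most $d/p$, and so entropy at most $\ln(e/p)$. Therefore
$$H(\mathbf L|X,D)=H(\mathbf S)-H(\mathbf S|\mathbf L,X,D)\ge h\ln\sigma-h\ln(e/p).\tag{9}$$

On the other hand, the $h$ outputs are independent given $(X,\mathbf S)$. Lemma 5, applied for each value of $\mathbf S$, gives
$$hH(Y|X,S)=H(Z,\mathbf L|X,\mathbf S)\le H(Z|X,u_h)+hA.$$
Subtract, use $I(X;Z|u_h)\ge h(n+ES)C(d)$, divide by $h$, and let $h\to\infty$. ∎

## IV. Rate of convergence for fixed $d$

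To apply Lemma 6 to $C_n(d)$, the transmitter must dispose of $S$ bits. Removing them in one burst gives our first result.

**Theorem 1.** *For every $d\in(0,1)$ and $n\ge3$,*
$$\Delta_n(d)\ge\tfrac12\ln\ln n-A_d.$$

*Proof.* Since $\Delta_n(d)\ge0$, we may assume that $n$ is large in terms of $d$. Let $\sigma=\lfloor\ln n/(2\ln(1/d))\rfloor$, and take $X$, $S$ and $Y$ as in Lemma 6. Let $U$ be independent and uniform on $\{1,\dots,n\}$. Transmit the $n$ bits that remain of $X_1^{n+S}$ after the positions in $(U,U+S]$ are removed. The output is the concatenation $Y^*=Y_{(0,U]}Y_{(U+S,n+S]}$, and
$$nC_n(d)\ge I(S;Y^*)+I(X,U;Y^*|S).\tag{10}$$

Given $S=s$, the pattern that turns $X_1^{n+s}$ into $Y^*$ has density
$$\Lambda=\frac1n\sum_{u=1}^nd^{-s}\,\mathbf 1\{\text{all of }(u,u+s]\text{ is deleted}\}$$
with respect to the i.i.d. pattern. Each summand has mean 1 and variance at most $d^{-s}\le\sqrt n$. Summands at distance at least $s$ are independent. Hence $\operatorname{Var}\Lambda\le2\sigma/\sqrt n$, and the laws of $(S,Y^*)$ and $(S,Y)$ are within $\sqrt\sigma\,n^{-1/4}$ in total variation. By (6),
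$$I(S;Y^*)\ge I(S;Y)-A_d.$$

For the second term of (10), fix $S=s$ and let $V=Y_{(U,U+s]}$. The pair $(Y,L_U)$ is a function of $(Y^*,L_U,V)$, so
$$H(Y)+H(L_U|Y)\le H(Y^*)+\ln(n+1)+H(V).$$
The argument for (9) gives $H(L_U|Y)\ge H(L_U|X,D)\ge\ln n-\ln(e/p)$. Thus
$$H(Y^*)\ge H(Y)-H(V)-A_d.$$
Moreover, $Y^*$ and $V$ are independent given $(X,U)$. By Lemma 5,
$$H(Y^*|X,U)+H(V|X,U)\le H(Y,L_U,L_{U+s}|X,U)\le H(Y|X)+A.$$
By stationarity, $H(V)-H(V|X,U)=I_s(p)$. Subtracting the last two displays,
$$I(X,U;Y^*|S=s)\ge I_{n+s}(p)-I_s(p)-A_d.$$
Lemma 1 gives $I_s(p)\le sC(d)+\frac12\ln\sigma+A$. Substituting in (10) and using Lemma 6, we obtain $nC_n(d)\ge nC(d)+\frac12\ln\sigma-A_d$. ∎

## V. Rate of convergence near $d=1$

Scattered deletions at the transmitter lower the effective survival probability, so we need to know how $c(p)$ varies with $p$. The next two lemmas use repetition before and after the channel. This technique was introduced in [4] and developed in [10].

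**Lemma 7.** *Let $0<q<p\le\min\{2q-q^2,1/2\}$ and $\epsilon=\dfrac{q(p-q)}{p(1-q)}$. Then*
$$c(p)-c(q)\le\epsilon\,\big(c(q)+\ln(e/\epsilon)\big).$$
*If $p=2q-q^2$, then $\ln(e/\epsilon)$ may be replaced by $2+\ln8$.*

*Proof.* Let $X$ attain $C_M(1-p)$. Double each bit independently with probability $\alpha=(p-q)/(q(1-q))\le1$, and send the result through $W^{1-q}$. Each bit of $X$ leaves at least one copy with probability $p$, and two copies with probability $p\epsilon$. The output $Y'$ is thus $Y=W^{1-p}(X)$ with each bit doubled independently with probability $\epsilon$.

We have $q(1+\alpha)=p(1+\epsilon)$. Conditioning on the transmitted length and using Lemma 1,
$$I(X;Y')\le Mp(1+\epsilon)c(q)+O(\ln M).$$
Let $F_i$ indicate that bits $i$ and $i+1$ of $Y'$ exist and are copies of the same bit of $X$. The sequence $F$ and the word $Y'$ determine $Y$, so
$$Mp\,c(p)\le I(X;Y)\le I(X;Y')+H(F)-H(F|X,Y').$$
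Also $H(F)\le Mp\,\epsilon\ln(e/\epsilon)+\ln(M+1)$. Dividing by $Mp$ and letting $M\to\infty$ proves the first claim.

For the second claim we have $\alpha=1$, and we bound $H(F|X,Y')$ from below. Let $T_j$ be the position of the $j$-th survivor in the doubled word, with $T_0=0$ and $T_{|Y'|+1}=2M+1$. Let $\mathcal T_i$ consist of $|Y'|$ and all $T_j$ with $j\ne i,i+1$. For $i<|Y'|$, call a bit of $X$ *free* if both its copies lie strictly between $T_{i-1}$ and $T_{i+2}$. Let $N_i$ count the free bits, and let $N_i'$ count those equal to $Y_i'$.

Given $(X,Y',\mathcal T_i,F_1^{i-1})$, all compatible pairs $(T_i,T_{i+1})$ are equally likely. Suppose $F_i=1$. Then all $\binom{2N_i'}2$ pairs of copies of free bits equal to $Y'_i$ are compatible, and exactly $N_i'$ compatible pairs have $F_i=1$. So the conditional probability of $F_i=1$ is at most $1/N_i'$. By the chain rule,
$$H(F|X,Y')\ge\sum_iE[F_i\ln N_i']\ge\sum_iE[F_i(\ln N_i-\ln2)].$$
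The last inequality holds because, given $X$, $\mathcal T_i$ and $F_i=1$, the doubled bit is uniform among the free bits, and its value has entropy at most $\ln2$.

Now index the last sum by the bits of $X$. Both copies of a bit survive with probability $p\epsilon$. In that case $N_i$ is at least one plus the length of the run of completely deleted bits that follows it. Apart from truncation at the end of the block, this is a geometric variable. It has the law of $\lceil\xi/\lambda\rceil$, where $\xi$ is standard exponential and $\lambda=-\ln(1-p)\le1.39p$. Since $E\ln\xi>-0.58$, its mean logarithm is at least $\ln(1/p)-1$. Hence
$$H(F|X,Y')\ge Mp\,\epsilon\,(\ln(1/p)-1-\ln2)-o(M).$$
The second claim follows because $p/\epsilon=(2-q)^2\le4$. ∎

**Lemma 8.** *Put $\kappa_-=\gamma/2$ and $\kappa_+=(\gamma+2+\ln8)/2$. As $p\to0$,*
$$(\kappa_--o(1))\,p\le c(p)-\gamma\le(\kappa_++o(1))\,p.$$

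*Proof.* When $p=2q-q^2$, we have $\epsilon=(p-q)/((1-q)(2-q))$. Lemma 7 and (2) then give $c(p)-c(q)\le(\kappa_++o(1))(p-q)$. Iterating the map $p\mapsto q$ and summing proves the upper bound.

For the lower bound, let
$$\lambda=-\ln(1-p),\qquad m=\lceil p^{-1/3}\rceil,\qquad a=m\lambda,\qquad q=a/m^2.$$
We imitate $W^{1-q}$ on a cell $x$ of $m^2$ bits by using $W^{1-p}$ on $m$ bits. Let $\theta$ be the fraction of ones in $x$. Among the pairs of unequal bits of $x$, let $\beta$ be the fraction in which the one comes first (put $\beta=0$ if there are none).

The transmitter rounds $m\theta$ at random to an adjacent integer $J$ with mean $m\theta$. Independently, it sends $1^J0^{m-J}$ with probability $\beta$, and $0^{m-J}1^J$ otherwise. As in [10, Theorem 1], the receiver repeats each received bit a Poisson$(\lambda)$ number of times, conditioned to be positive. Overall, each transmitted bit is repeated Poisson$(\lambda)$ times.

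Compare the result with the word obtained by repeating each bit of $x$ Poisson$(q)$ times. The latter is within $\bar\rho$-distance $m^2q^2=a^2/m^2$ of $W^{1-q}(x)$. Both words have Poisson$(a)$ length, and they have the same law given length 0 or 1. Given length 2, the second word equals $11,00,10,01$ with probabilities
$$\theta^2,\quad(1-\theta)^2,\quad2\theta(1-\theta)\beta,\quad2\theta(1-\theta)(1-\beta).$$
For the first word, these expressions are averaged with $J/m$ in place of $\theta$. The total variation distance between the two laws is $2\operatorname{Var}(J/m)\le1/(2m^2)$. Lengths above 2 contribute $O(a^3)$ to $\bar\rho$. The imitation therefore has $\bar\rho$-error at most $\eta a$ per cell, where
$$\eta=O(a/m^2+a^2)=O(p^{4/3}).$$

Apply the imitation independently to the $h$ cells of an input attaining $C_{hm^2}(1-q)$. By (2), this input carries at least $ha\gamma$ nats. Lemma 3, applied to the output entropy and to the output entropy given each input word, yields
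$$hm\,C_{hm}(1-p)\ge ha\,(\gamma-2\omega(\eta))-2\ln(e(1+ha)).$$
Letting $h\to\infty$ gives $c(p)\ge(\lambda/p)(\gamma-2\omega(\eta))=\gamma+\gamma p/2-o(p)$. ∎

We now come to the main lower bound.

**Theorem 2.** *For $n\ge3$ and $0<p=1-d\le1/2$,*
$$\Delta_n(d)\ge\min\Big\{\tfrac12\ln(np),\ \ln\frac1p\Big\}-2\ln\ln n-A.$$

*Proof.* Put $k=np$, $\ell=\ln n$ and $w=\min\{\sqrt k,1/p\}/\ell^2$. We must show that $\Delta_n(d)\ge\ln w-A$. We may assume that $n$ is large and $w\ge2$, so that $k\ge4\ell^4$.

Let $\sigma=\lfloor w/p\rfloor\le n$, let $S$ be uniform on $\{1,\dots,\sigma\}$, and put
$$p_s=\frac{k}{n+s},\qquad q=E\,p_S.$$
The numbers $p_s$ and $q$ lie in $[p-w/n,\,p)$, and in particular $q\ge2p/3$. Take $X$ optimal for deletion probability $1-q$, independent of $S$, and let $Y=W^{1-q}(X_1^{n+S})$.

The transmitter removes $S$ uniformly chosen bits from $X_1^{n+S}$ and sends the other $n$ bits through $W^d$. If $Y^*$ is the output, then
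$$nC_n(d)\ge I(S;Y^*)+I(X;Y^*|S).\tag{11}$$
Given $S=s$, both $Y^*$ and $Y$ have the form $W_{n+s,K}(X_1^{n+s})$ with $K$ independent of $X$. For $Y^*$ the law of $K$ is $\mathrm{Bin}(n,p)$, and for $Y$ it is $\mathrm{Bin}(n+s,q)$. Define
$$\psi_m(j)=I(X_1^m;W_{m,j}(X_1^m)).$$
Then $0\le\psi_m(j)\le j$ and $I_m(t)=E\,\psi_m(\mathrm{Bin}(m,t))$ for every $t\in(0,1)$.

*Step 1: changing the law of the output length.* We use a theorem of Ehm [13]. A sum of $N$ independent Bernoulli variables, with parameters $\pi_i$ of average $\bar\pi\in(0,1)$, is within total variation distance
$$\frac{\sum_i(\pi_i-\bar\pi)^2}{N\bar\pi(1-\bar\pi)}$$
of $\mathrm{Bin}(N,\bar\pi)$. Take $n$ parameters equal to $p$ and $s$ equal to 0. It follows that $\mathrm{Bin}(n,p)$ is within $(p-p_s)/(1-p_s)\le2w/n$ of $\mathrm{Bin}(n+s,p_s)$.

The divergence of $\mathrm{Bin}(n+s,p_s)$ from $\mathrm{Bin}(n+s,q)$ is at most $(n+s)(p_s-q)^2/(q(1-q))\le6w^2/k$. By Pinsker's inequality, the laws of $(S,Y^*)$ and $(S,Y)$ are thus within $A/\ell^2$. By (6),
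$$I(S;Y^*)\ge I(S;Y)-A.\tag{12}$$
Next, truncate $\psi_{n+s}$ at the value $2k$. By (5), $\mathrm{Bin}(n+s,p_s)$ exceeds $2k$ with probability at most $2e^{-k/4}$. Therefore
$$I(X;Y^*|S=s)\ge I_{n+s}(p_s)-2k\cdot\frac{2w}{n}-4ne^{-k/4}\ge I_{n+s}(p_s)-A.\tag{13}$$

*Step 2: replacing $p_S$ by its mean.* We claim that
$$E\,I_{n+S}(p_S)\ge E\,I_{n+S}(q)-A.\tag{14}$$
For $m=a+b\le2n$, let $J_{a,b}(t)=I_a(t)+I_b(t)-I_m(t)$. Then $J_{a,b}(t)=E\,\phi(\mathrm{Bin}(m,t))$, where
$$\phi(j)=E[\psi_a(K_1)+\psi_b(j-K_1)]-\psi_m(j).$$
Here $K_1$ counts the elements of a uniform $j$-subset of $\{1,\dots,m\}$ that lie in $\{1,\dots,a\}$. Revealing $K_1$ makes the two parts of the output independent given the input. Together with stationarity, this shows that $0\le\phi\le m$. Moreover, Lemma 1, the optimality of $X$ and the bound $I_a(q)\le aq$ give
$$J_{a,b}(q)\le\min\{A\ell,\,mp\}.\tag{15}$$

Let $\theta_s=(p_s-q)/(q(1-q))$. Then $E\theta_S=0$ and $|\theta_s|\le3w/k$. By $\ln(1+x)\le x$, the likelihood ratio of $\mathrm{Bin}(m,p_s)$ to $\mathrm{Bin}(m,q)$ at $j$ is at most $e^{\theta_s(j-mq)}$.

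Put $\tau_m=A_0(\sqrt{mp\ell}+\ell)$, with $A_0$ a large absolute constant. Since $m|p_s-q|\le\sqrt{mp}$, inequality (5) shows that $\mathrm{Bin}(m,p_s)$ is within $\tau_m$ of $mq$ except with probability at most $n^{-3}$. So, with $K\sim\mathrm{Bin}(m,q)$,
$$J_{a,b}(p_s)\le E\big[\phi(K)\,e^{\theta_s(K-mq)}\,\mathbf 1\{|K-mq|\le\tau_m\}\big]+2n^{-2}.\tag{16}$$
The exponent has modulus at most $3w\tau_m/k\le A\ell^{-3/2}\le1$.

We now treat the three terms of $I_{n+s}=I_n+I_s-J_{n,s}$ in turn.

*The term $I_n$.* For fixed $a$ and $b$, average (16) over $S$ and use $e^x\le1+x+x^2$ for $|x|\le1$. The linear term vanishes, and (15) gives
$$E\,J_{a,b}(p_S)-J_{a,b}(q)\le\frac{9w^2}{k^2}\tau_m^2J_{a,b}(q)+\frac2{n^2}\le A\frac{w^2}{k^2}\,mp\,\ell^2+\frac2{n^2}.$$
Split a block of length $n$ into nearly equal halves, and continue down to single bits. This gives $I_n(t)=nI_1(t)-\sum J_{a,b}(t)$. The sum has $n-1$ terms, and their lengths $a+b$ add up to at most $n\lceil\log_2n\rceil$. The function $I_1(t)=tH(X_1)$ is linear in $t$. Hence
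$$E\,I_n(p_S)\ge I_n(q)-Aw^2\ell^3/k-2/n\ge I_n(q)-A.$$

*The term $I_s$.* The output of $W_{s,j}$ is that of $W_{s,j+1}$ with one random bit removed, and there are at most $2s$ ways to restore it. So $0\le\psi_s(j+1)-\psi_s(j)\le\ln(2s)$. Coupling the binomials monotonically gives
$$|I_s(p_s)-I_s(q)|\le s|p_s-q|\ln(2s)\le(w^2/k)\ln(2n)\le A.$$

*The term $J_{n,s}$.* By (15) and (16),
$$J_{n,s}(p_s)\le(1+A\ell^{-3/2})J_{n,s}(q)+2n^{-2}\le J_{n,s}(q)+A.$$

These three estimates prove (14).

*Step 3: conclusion.* Combine (11)–(14) with Lemma 6 at survival probability $q$. Jensen's inequality gives $(n+ES)q\ge k$, and we have $q\sigma\ge w/3$. Thus
$$nC_n(d)\ge k\,c(q)+\ln w-A.$$
Since $q\ge2p/3$, Lemma 7 applies, with $\epsilon\le2w/n$. It gives $k(c(p)-c(q))\le Apw\ell\le A$. As $k\,c(p)=nC(d)$, the proof is complete. ∎

Theorem 2 limits the uniform rate both in (1) and in the approximation of $C(1-k/n)$ by $C_{n,k}$ proved in [1, Lemma 6].

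**Corollary 1.** *Equation (4) holds uniformly for $n^{-1}\le1-d\le n^{-1/3}$ as $n\to\infty$. Moreover,*
$$\sup_d\,\big(C_n(d)-C(d)\big)\ge\Big(\frac13-o(1)\Big)\frac{\ln n}{n},$$
$$\max_k\,\big(C_{n,k}-C(1-k/n)\big)\ge\Big(\frac14-o(1)\Big)\frac{\ln n}{n}.$$

*Proof.* For $p\le n^{-1/3}$, the minimum in Theorem 2 is $\frac12\ln(np)$. Together with Lemma 1 this gives (4). Taking $p=n^{-1/3}$ gives the first inequality.

For the second, take $p=n^{-1/2}$ and $K\sim\mathrm{Bin}(n,p)$. Conditioning on the output length and using (4),
$$E[nC_{n,K}]\ge nC_n(1-p)\ge\gamma np+(\tfrac14-o(1))\ln n.$$
Lemma 8 and the bound $c\le\ln2$ give $c(t)\le\gamma+At$ on $(0,1]$. Hence
$$E[nC(1-K/n)]\le\gamma np+A\,E[K^2]/n\le\gamma np+A,$$
and we subtract. ∎

We can finally determine how close block length $n$ can come to $\gamma$.

**Theorem 3.** *Let $e_n=\sqrt{\ln n/n}$, and let $\kappa_\pm$ be as in Lemma 8. As $n\to\infty$,*
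$$(\sqrt{\kappa_-}-o(1))\,e_n\le B_n-\gamma\le(\sqrt{\kappa_+}+o(1))\,e_n.$$
*In particular, (3) holds for all sufficiently large $n$. Furthermore, if $C_n(d_n)/(1-d_n)=\gamma+O(e_n)$, then $1-d_n=\Theta(e_n)$.*

*Proof.* The error is a sum of two nonnegative terms:
$$\frac{C_n(d)}{p}-\gamma=\big(c(p)-\gamma\big)+\frac{\Delta_n(d)}{np}.\tag{17}$$
At $p=e_n/(2\sqrt{\kappa_+})$, Lemmas 1 and 8 bound it by
$$(1+o(1))\Big(\kappa_+p+\frac{\ln n}{4np}\Big)=(\sqrt{\kappa_+}+o(1))\,e_n.$$
This proves the upper bound.

Now take any sequence $p=p_n$ for which (17) is $O(e_n)$. The function $c$ is nondecreasing [5], so Lemma 8 forces $p=O(e_n)$. We next exclude two ranges of small $p$, for large $n$.

Suppose $p\le1/n$. Using only the two constant input words, as in [1, Lemma 7], we get
$$\frac{C_n(d)}p\ge\frac{(1-d^n)\ln2}{np}\ge0.63\ln2.$$
This exceeds $\gamma$ by a positive constant.

Suppose $1/n<p<n^{-1/2}$. Let $N$ be the least multiple of $n$ with $Np\ge\sqrt n$. Then $Np\le2\sqrt n$ and $N\le2n^{3/2}$. Subadditivity gives $C_n(d)\ge C_N(d)$, and Theorem 2 gives $\Delta_N(d)\ge(\frac14-o(1))\ln n$. So (17) is at least $(\frac18-o(1))(\ln n)/\sqrt n$, which is not $O(e_n)$.

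Hence $n^{-1/2}\le p=O(e_n)$. In this range Theorem 2 and Lemma 8 give
$$\frac{C_n(d)}{p}-\gamma\ge(1-o(1))\Big(\kappa_-p+\frac{\ln n}{4np}\Big)\ge(\sqrt{\kappa_-}-o(1))\,e_n.$$
The middle expression is $O(e_n)$ only if $p=\Theta(e_n)$. Applying the inequality to a sequence that attains $B_n$ to within $o(e_n)$ proves the lower bound.

Finally, $0.1185\ln2\le\gamma\le0.4143\ln2$ by [4] and [1]. Therefore $\sqrt{\kappa_-}>0.2$ and $\sqrt{\kappa_+}<1.5$. ∎

Theorem 3 describes the reach of the computation proposed in [1]. To come within $\varepsilon$ of $\gamma$, it needs block length of order $\varepsilon^{-2}\ln(1/\varepsilon)$, whereas by (1) order $\varepsilon^{-1}\ln(1/\varepsilon)$ suffices to come within $\varepsilon$ of $C(d)$. The deletion probability must also move toward 1 as $n$ grows, so $d=0.65$ cannot remain the best choice. The obstruction applies to every bound on $\gamma$ obtained by bounding $C_n(d)/(1-d)$ from above. It does not apply to methods such as that of [8], which do not pass through $C_n(d)$. For fixed $d$ we have not determined the order of $\Delta_n(d)$: Theorem 1 and Lemma 1 leave it between $\ln\ln n$ and $\ln n$.
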